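# Minimax Regret of Tokenized Bandits for LLM Decoding and Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tokenized bandit, a decision maker answers each of $T$ queries with at most $L$ tokens from a vocabulary of size $n$, and receives noisy feedback on the whole response. Shin et al. (2025) proposed *diminishing distance with more commons* (DDMC) as the structure that makes this problem tractable. Their guarantees use further assumptions, one of which already makes every response nearly optimal.

We determine the regret under DDMC alone. For arbitrary queries and a model class $\mathcal F$, the minimax regret is
$$\sqrt L\,(n\log|\mathcal F|)^{1/4}\,T^{3/4}$$
up to one logarithmic factor. If responses are scored on $k$ criteria, it is $\sqrt L\,(n\log|\mathcal F|)^{1/(k+3)}T^{(k+2)/(k+3)}$. Thus the cost of length is $\sqrt L$ in every fixed dimension. The upper bound is an efficient reduction to online regression, through a beam search that retains extreme prefixes.

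We also show that the optimal exponent of $T$ is $3/4$ for the tokenized multi-armed bandit. For the tokenized linear bandit it is $2/3$ with polynomially many embedding calls, although exhaustive search attains $1/2$. Finally, $\varepsilon$-optimal decoding under DDMC takes $\Theta(nL/\varepsilon)$ evaluations.

## 1 Introduction

A large language model (LLM) that acts as a personal assistant has to learn what its user wants. Fine-tuning one model per user is expensive, which motivates *decoding-time alignment*: the LLM stays frozen and a learned score guides generation (Mudgal et al., 2024). This poses two problems at once. The score must be learned from feedback on whole responses, and it must be optimized over exponentially many token sequences.

Shin, Yang, Xu and Hajiaghayi (2025) formalized the task as the *tokenized linear bandit* (TLB) and the *tokenized multi-armed bandit* (TMAB). They proposed DDMC, which says that appending a common token to two sequences does not widen their utility gap. They obtained regret $\tilde O(L\sqrt T)$ for TLB and $\tilde O(nLT^{2/3})$ for TMAB, both by greedy decoding.

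These results also assume *small single-level deviation*. Combined with DDMC, that assumption puts every response within $O(L/\sqrt T)$ of optimal (Proposition 2.2). The TLB result further needs linearity and a condition on the algorithm's own design matrix, and the TMAB result needs a fixed query. This leaves the central question: does DDMC itself permit efficient learning, and at what cost?

Our contributions are as follows.

- We give the minimax regret under DDMC for arbitrary queries and model classes, with none of the additional assumptions. The bound is tight in $n$, $L$, $T$ and $\log|\mathcal F|$ simultaneously, up to one logarithm.
- We find the optimal exponent of $T$ for TMAB and for efficient algorithms in TLB. The latter shows a gap between what is statistically and computationally possible.
- We give a decoder of nearly optimal width for DDMC utilities, on which greedy decoding and ordinary beam search can fail.

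Section 2 defines the model and Section 3 presents the main theorems. Sections 4 and 5 treat TMAB and TLB, and Section 6 gives applications. Related work is in Appendix A and the proofs are in Appendix B.

### 1.1 Overview of results, assumptions, and implications

For scalar utilities, our bounds are as follows. The table omits logarithms and the mild parameter conditions in the theorems.

| Problem | Upper bound | Lower bound |
|---|---|---|
| Arbitrary queries, class $\mathcal F$ | $L^{1/2}(n\log\lvert\mathcal F\rvert)^{1/4}T^{3/4}$ | the same |
| TMAB | $L^{3/4}n^{1/4}T^{3/4}$ | $L^{1/2}n^{1/4}T^{3/4}$ |
| TLB in dimension $d$, efficient algorithms | $(dLT)^{2/3}$ | $d^{1/3}T^{2/3}$ |
| Evaluations for $\varepsilon$-optimal decoding | $nL/\varepsilon$ | the same |

Under DDMC, prefixes with similar scores have similar futures, but a low score may have the best future. A decoder should therefore cover the range of scores. Rounding scores to a grid loses one grid step per token, which forces a step of $\varepsilon/L$. We instead use cells of size $\varepsilon$ and keep the extreme prefixes of each cell. For scalar scores these are the lowest and the highest, and the error does not accumulate at all. In dimension $k$, about $L^{(k-1)/2}$ prefixes per cell suffice.

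The lower bound shows that a learner must pay for this entire beam. It hides a chain of gains of size about $\varepsilon/L$. Wrong guesses erase earlier gains, so a long response tests only a constant number of links in the chain. Moreover, the informative responses have low utility.

We do not close the gap of $L^{1/4}$ for TMAB, or the gaps in $d$ and $L$ for TLB.

## 2 Problem Setup

Let $\mathcal V$ be a set of $n$ tokens, not counting the end-of-sequence token EOS. A *response* is a nonempty string $y$ over $\mathcal V$ with $|y|\le L$, and it is submitted by appending EOS. We write $y:\tau$ for concatenation and $y^{(1:h)}$ for the prefix of length $h$. As in lookahead decoding, the decision maker (DM) may evaluate its model on several prefixes before submitting a response.

Throughout, $n,L,T\ge2$ and $\Lambda=\log(nLT)$. Norms and distances are Euclidean. The number of criteria $k$ is fixed, and all constants may depend on $k$ only.

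**Scores, utility and regret.** An unknown function assigns a score $s(x,y)\in[0,1]^k$ to each query $x$ and submitted response $y$. The utility is $u(x,y)=\phi(s(x,y))$, where $\phi:[0,1]^k\to[0,1]$ is known and 1-Lipschitz. The *scalar case* is $k=1$ and $u=s$.

In round $t$, a query $x_t$ arrives, possibly chosen in view of the past. The DM submits one response $y_t$ and observes $r_t\in[0,1]^k$ with conditional mean $s(x_t,y_t)$. Its regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_y u(x_t,y)-u(x_t,y_t)\Big).$$
We omit $x$ when it is fixed.

**Assumption 2.1 (DDMC).** For every query $x$, token $\tau\in\mathcal V$ and responses $y,z$ with $|y|=|z|<L$,
$$\|s(x,y:\tau)-s(x,z:\tau)\|\le\|s(x,y)-s(x,z)\|.$$

In the scalar case this is the condition DDMC′ of Shin et al., imposed on strings without EOS. We assume it throughout.

**Discussion.** The condition must concern scores that the DM can observe. Suppose it held only for hidden values of unfinished strings. Give value 1 to the prefixes of one secret string of length $L$ and value 0 to all others, and let an early EOS reset the value to 0. Every token then acts as the identity or as a constant, yet the DM must search through $n^L$ responses.

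**Single-level deviation.** We drop the small single-level deviation assumption for the following reason.

**Proposition 2.2.** *In the scalar case, let $o$ be optimal. Suppose $|u(o^{(1:h)})-u(o^{(1:h-1)}:\tau)|\le\eta$ for all $h\le|o|$ and all $\tau$. Then $u(y)\ge u(o)-L\eta$ for every $y$ with $|y|=|o|$.*

Shin et al. pad responses to a common length and take $\eta=O(1/\sqrt T)$. When both conditions hold for the padded utility, every algorithm has regret $O(L\sqrt T)$.

## 3 Tokenized Contextual Bandit

Here the queries are arbitrary and the DM knows a class $\mathcal F$ containing $s$. Define
$$R(H)=\min\Big\{T,\ \sqrt L\,(nH)^{\frac1{k+3}}\,T^{\frac{k+2}{k+3}}\Big\}.$$
We show that $R(H)$ is the minimax regret over classes with $\log|\mathcal F|\le H$, up to a factor $O(\Lambda)$.

### 3.1 Extremal beam search

The decoder rests on a pruning rule. In one dimension this is the device of Kellerer et al. (2003) for Subset-Sum. In higher dimensions it is a form of the nearest-neighbor sparsification of Arya et al. (2009). We include a proof.

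**Lemma 3.1 (Pruning).** *Let $\varepsilon\in(0,1]$. From a finite nonempty $P\subset[0,1]^k$, one can select $Q\subseteq P$ of size at most $W=C\varepsilon^{-k}L^{(k-1)/2}$ such that*
$$\operatorname{dist}(q,Q)\le\max\{\varepsilon,\ \operatorname{dist}(q,P)+\varepsilon/L\}\qquad\text{for all }q\in\mathbb R^k.$$
*The selection uses $O(|P|L^{k-1})$ distance evaluations.*

> **Algorithm 1: ExtremalBeam$(\hat s,\varepsilon)$**
>
> 1. Let $\mathcal B_0$ contain the empty string.
> 2. For $h=1,\dots,L$, let $\mathcal C_h=\{y:\tau \mid y\in\mathcal B_{h-1},\ \tau\in\mathcal V\}$. Apply Lemma 3.1 to $\hat s(\mathcal C_h)$. Let $\mathcal B_h\subseteq\mathcal C_h$ contain one string for each selected point.
> 3. Return $\mathcal C=\bigcup_h\mathcal C_h$ and a maximizer $\hat y$ of $\phi(\hat s(y))$ over $\mathcal C$.

The input $\hat s$ is any function into $[0,1]^k$. It need not satisfy DDMC, and only its errors on the returned candidates matter.

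**Lemma 3.2 (Robust decoding).** *Let $\xi_h=\max_{y\in\mathcal C_h}\|\hat s(y)-s(y)\|$. Then $|\mathcal C|\le nLW$ and*
$$\max_y u(y)-u(\hat y)\le2\varepsilon+4\sum_{h=1}^L\xi_h.$$

### 3.2 Reduction to online regression

A *regression oracle with error $H$* produces, from the data before round $t$, a predictor $\hat s_t$ with values in $[0,1]^k$ such that
$$\mathbb E\sum_{t=1}^T\|\hat s_t(x_t,y_t)-s(x_t,y_t)\|^2\le H.$$
This must hold however the queries and responses are chosen.

> **Algorithm 2: BeamCB$(\varepsilon)$**
>
> In each round $t$:
>
> 1. Compute $(\mathcal C,\hat y)=$ ExtremalBeam$(\hat s_t(x_t,\cdot),\varepsilon)$.
> 2. With probability $\varepsilon$, submit a uniform element of $\mathcal C$. Otherwise submit $\hat y$.
> 3. Pass the feedback to the oracle.

**Theorem 3.3 (Upper bound).** *Given an oracle with error $H$, BeamCB with $\varepsilon=R(H)/T$ has regret $O(R(H))$. It evaluates the predictor at most $nLW$ times per round. In particular, every finite class admits regret $O(R(\log|\mathcal F|))$.*

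### 3.3 A matching lower bound

**Theorem 3.4 (Lower bound).** *There are constants $c,C>0$ such that the following holds whenever $L\ge C\Lambda$ and $H\ge C\Lambda^2$. Let $\phi(s)=s_1$. There are a class $\mathcal F$ of DDMC functions with $\log|\mathcal F|\le H$ and a fixed query sequence such that every algorithm, on some $s\in\mathcal F$, has*
$$\mathrm{Reg}\ \ge\ c\min\Big\{T,\ \sqrt{L/\Lambda}\,\big(nH/\Lambda^2\big)^{\frac1{k+3}}T^{\frac{k+2}{k+3}}\Big\}\ \ge\ \frac{c\,R(H)}{\Lambda}.$$

The theorem allows unlimited computation. Some lower bound on $L$ is necessary, since for very short responses the DM can treat each response as an arm.

The proof has five steps.

*Step 1 (Lanes).* We pack about $\varepsilon^{-k}J^{(k-1)/2}$ line segments into the score space, where $J\approx L/\Lambda$. The position along a segment is called the height.

*Step 2 (Stages).* A response passes through $J$ stages. In each it guesses a lane and a token. A correct guess raises the height by $\varepsilon/J$, and a wrong guess lowers it, down to a floor at zero.

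*Step 3 (Hiding the secret).* Because of the floor, the height essentially depends only on the last few guesses. Limited independence is then enough to hide the secret, which keeps $\mathcal F$ small.

*Step 4 (One query).* The DM must either submit many poor responses or miss the optimum.

*Step 5 (Many queries).* Independent copies of the instance give the dependence on $H$.

**Discussion.** Ordinary rounding has width $(L/\varepsilon)^k$ and would give the factor $L^{(k+2)/(k+3)}$ in Theorem 3.3. Keeping extreme points reduces it to $\sqrt L$. Theorem 3.4 shows that no decoder and no exploration rule can do better, up to the logarithm.

## 4 Tokenized Multi-armed Bandit

In TMAB the query is fixed and no model class is given. The algorithm **BeamETC** runs ExtremalBeam once. Whenever it needs $\hat s(y)$, it submits $y$ for $\lceil L^2\Lambda/\varepsilon^2\rceil$ rounds and averages the feedback. It then submits $\hat y$ in all remaining rounds.

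**Theorem 4.1.** *BeamETC with $\varepsilon=R(L\Lambda)/T$ has regret $O(R(L\Lambda))$. In the scalar case this is*
$$O\big((n\Lambda)^{1/4}(LT)^{3/4}\big).$$
*If $L\ge C\Lambda$, every algorithm has regret $\Omega\big(\min\{T,\sqrt{L/\Lambda}\,n^{1/4}T^{3/4}\}\big)$ on some scalar instance.*

Thus DDMC suffices for regret that is sublinear in both $L$ and $T$. It does not suffice for any bound of the form $\mathrm{poly}(n,L)\,T^{\alpha}$ with $\alpha<3/4$, including $\alpha=2/3$.

## 5 Tokenized Linear Bandit

In TLB the score is scalar and $u(x,y)=\langle\theta,e(x,y)\rangle$. The parameter $\theta\in\mathbb R^d$ is unknown, $\|\theta\|\le1$ and $\|e(x,y)\|\le1$. The DM accesses the embedding $e$ by calls to the LLM. We count each submitted response as a call.

With unlimited calls, OFUL has regret $O(d\sqrt T\log T)$ (Abbasi-Yadkori et al., 2011). Efficient algorithms cannot match this rate.

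**Theorem 5.1.**

*(a) There is a polynomial-time algorithm for TLB with regret $O((dLT\log T)^{2/3})$.*

*(b) Let $n=2$ and $2\le L=d\le T$. Every algorithm that makes at most $\frac14\exp((d-1)/8)$ calls in total has regret $\Omega(d^{1/3}T^{2/3})$ on some instance.*

For example, take $T=d^5$ with $d$ large. Exhaustive search has regret $\tilde O(d^{7/2})$, while every algorithm with polynomially many calls has regret $\Omega(d^{11/3})$.

## 6 Applications

### 6.1 LLM alignment

An alignment objective usually combines several criteria, such as the frozen LLM's own score, helpfulness and safety. Scalar DDMC is not preserved by such combinations. Prefixes with scores $(1,0)$ and $(0,1)$ have the same average, and a token that resets the second criterion separates their averages.

The vector condition avoids this problem. If each criterion satisfies scalar DDMC, summing squares gives Assumption 2.1. Theorem 3.3 therefore covers weighted averages and the minimum of the criteria. The beam does not depend on $\phi$, so each user may supply a different $\phi$.

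The upper bounds also tolerate violations of DDMC. Lemma 3.2 uses it only when $y$ is a prefix of an optimal response and $\tau$ is that response's next token. If those inequalities hold with additive slack $\zeta$, the recursion (B.1) gains $\zeta$ per level, and the regret bounds increase by at most $L\zeta T$.

### 6.2 LLM decoding

Shin et al. ask when another decoder provably outperforms greedy decoding. This already happens under DDMC.

Let $n=2$. The first token sets the utility to $1/2$ or $0$, the next $L-2$ tokens preserve it, and the last token maps $v$ to $1-v$. Keeping the best $w$ prefixes at each level yields utility $1/2$ for every $w\le2^{L-2}$. Keeping the highest and the lowest prefix yields the optimum 1.

A *beam decoder of width $w$* proceeds level by level. It evaluates only one-token extensions of retained prefixes, retains at most $w$ of them by any rule, and outputs a response that it has evaluated.

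**Theorem 6.1.** *Suppose $s$ can be evaluated exactly.*

*(a) ExtremalBeam$(s,\varepsilon/2)$ returns an $\varepsilon$-optimal response with width $O(\varepsilon^{-k}L^{(k-1)/2})$. In the scalar case it uses $O(nL/\varepsilon)$ evaluations.*

*Now let $\varepsilon\le c$, $L\ge C\log(1/\varepsilon)$ and $\phi(s)=s_1$. Consider algorithms that return an $\varepsilon$-optimal response with probability at least $1/2$ on every instance.*

*(b) In the scalar case, every such algorithm needs $\Omega(nL/\varepsilon)$ evaluations.*

*(c) Every such beam decoder needs width $\Omega\big(\varepsilon^{-k}(L/\log(L/\varepsilon))^{(k-1)/2}\big)$.*

## 7 Conclusion

DDMC alone makes tokenized bandits learnable, for arbitrary queries and any model class that admits online regression. The optimal regret grows as the square root of the response length, and a beam of extreme prefixes attains it. The exact dependence on $L$ for TMAB, and on $d$ and $L$ for efficient TLB, remains open. Our rates deteriorate with $k$, and Theorem 3.4 shows that this is unavoidable under DDMC alone.

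## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- S. Arya, T. Malamatos, D. Mount. Space-time tradeoffs for approximate nearest neighbor searching. *J. ACM*, 2009.
- E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- S. Bubeck, R. Munos. Open loop optimistic planning. COLT, 2010.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- P.-A. Coquelin, R. Munos. Bandit algorithms for tree search. UAI, 2007.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- D. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453, 2025.
- D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
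- O. Ibarra, C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 1975.
- Y. Ke, Z. Zhang, R. Wang. Frozen policy iteration. arXiv:2603.00716, 2026.
- H. Kellerer, R. Mansini, U. Pferschy, M. G. Speranza. An efficient fully polynomial approximation scheme for the Subset-Sum problem. *JCSS*, 2003.
- R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
- J. Langford, T. Zhang. The epoch-greedy algorithm for contextual multi-armed bandits. NeurIPS, 2007.
- Z. Mhammedi, A. Rakhlin, N. Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.
- S. Mudgal et al. Controlled decoding from language models. ICML, 2024.
- C. Ni, L. Yang, M. Wang. Learning to control in metric space with optimal regret. Allerton, 2019.
- G. Nie, Y. Nadew, Y. Zhu, V. Aggarwal, C. Quinn. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. ICML, 2023.
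- S. Shin, C. Yang, H. Xu, M. Hajiaghayi. Tokenized bandit for LLM decoding and alignment. ICML, 2025. arXiv:2506.07276.
- A. Tajdini, L. Jain, K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. NeurIPS, 2024.
- H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. ICML, 2025.
- Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## A Related work

**Multi-armed bandit and variants.** The model and DDMC are due to Shin et al. (2025). Earlier tree-search guarantees use smoothness or discounting (Coquelin and Munos, 2007; Bubeck and Munos, 2010). Lipschitz bandits in dimension $k$ have regret exponent $(k+1)/(k+2)$ (Kleinberg et al., 2008). There the positions of the arms are known, whereas ours must be learned by submitting poor responses. Ni et al. (2019) study deterministic control in metric spaces with observed states.

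**Reductions.** BeamCB combines uniform exploration (Langford and Zhang, 2007) with the regression-oracle framework of Foster and Rakhlin (2020). BeamETC follows the conversion of robust offline algorithms in Nie et al. (2023). Costly informative actions also drive lower bounds in partial monitoring (Cesa-Bianchi and Lugosi, 2006) and submodular bandits (Tajdini et al., 2024).

**Foundation of alignment.** Foster et al. (2025) give efficient token-level exploration when the optimal regularized value function is linear. Zhao et al. (2025) prove logarithmic regret for KL-regularized objectives. Ke et al. (2026) and Mhammedi et al. (2026) treat deterministic dynamics under linear $Q^\pi$ realizability and linear Bellman completeness, respectively. Our main theorems assume neither linearity nor regularization.

**Foundation of decoding.** Zhu and Lu (2026) study search guided by approximate value functions. A DDMC score need not approximate future value. Trimming a dynamic program goes back to Ibarra and Kim (1975), and keeping both ends of each interval to Kellerer et al. (2003). The exponent $(k-1)/2$ comes from convex approximation (Dudley, 1974; Bronshtein and Ivanov, 1975), whose method we follow in Lemma 3.1.

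## B Proofs

### B.1 Proof of Proposition 2.2

Let $y_h$ consist of the first $h$ tokens of $o$ followed by the remaining tokens of $y$. The strings $y_h$ and $y_{h-1}$ agree after position $h$, and the utilities of their length-$h$ prefixes differ by at most $\eta$. By DDMC, $|u(y_h)-u(y_{h-1})|\le\eta$. Sum over $h$. ∎

### B.2 Proof of Lemma 3.1

Cover $[0,1]^k$ by $O(\varepsilon^{-k})$ cubic cells of side $a=\varepsilon/(3\sqrt k)$. It suffices to select $O(L^{(k-1)/2})$ points when $P$ lies in one cell, since we can then take the union over cells.

Let $\Gamma$ be the concentric cube of side $3a$, which has diameter $\varepsilon$. We will find a nonempty $Q\subseteq P$ with
$$\operatorname{dist}(q,Q)\le\operatorname{dist}(q,P)+\varepsilon/L\qquad\text{for all }q\in\partial\Gamma.$$
This is enough. If $q\in\Gamma$, then $\operatorname{dist}(q,Q)\le\varepsilon$. Otherwise, the segment from $q$ to its nearest point $p\in P$ crosses $\partial\Gamma$ at some $q'$, and
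$$\operatorname{dist}(q,Q)\le\|q-q'\|+\|q'-p\|+\varepsilon/L=\operatorname{dist}(q,P)+\varepsilon/L.$$

We treat each of the $2k$ facets separately. Rescale so that $a=1$, which makes the permitted error $\eta=3\sqrt k/L$. Choose coordinates in which the facet is $[-\frac32,\frac32]^{k-1}\times\{0\}$. Each $p\in P$ has distance at least 1 from this hyperplane, and its projection $\bar p$ lies in $[-\frac12,\frac12]^{k-1}$.

Take an $\eta/4$-net of the facet with $O(L^{k-1})$ points. For each net point $q$, find a nearest $p(q)\in P$ and set
$$\psi(q)=q+\overline{p(q)}\in[-2,2]^{k-1}.$$
Partition this box into $O(L^{(k-1)/2})$ pieces of diameter at most $\sqrt\eta$. For each piece that meets the image of $\psi$, choose one net point $q'$ mapped into it and keep $p(q')$.

Let $q$ be a net point and $q'$ the chosen point of its piece. Write $p=p(q)$ and $p'=p(q')$. Adding the nonnegative quantity $\|q'-p\|^2-\|q'-p'\|^2$ gives
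$$\|q-p'\|^2-\|q-p\|^2\le2\langle q-q',\bar p-\bar p'\rangle\le\tfrac12\|\psi(q)-\psi(q')\|^2\le\eta/2.$$
The middle step uses $4\langle v,w\rangle\le\|v+w\|^2$. Both distances on the left are at least 1, so $\|q-p'\|\le\|q-p\|+\eta/4$. Passing from the net to the whole facet adds at most $\eta/2$. ∎

### B.3 Proof of Lemma 3.2

The size bound is immediate. Let $o$ be optimal, and set $D_h=\operatorname{dist}(s(o^{(1:h)}),s(\mathcal B_h))$ with $D_0=0$.

Append the $h$-th token of $o$ to the element of $\mathcal B_{h-1}$ that attains $D_{h-1}$. By DDMC, the resulting element of $\mathcal C_h$ has score within $D_{h-1}$ of $s(o^{(1:h)})$. For $h=1$ it is $o^{(1:1)}$ itself. Its estimated score is within $D_{h-1}+\xi_h$ of the same point. Apply Lemma 3.1 and return to true scores:
$$D_h\le\max\{\varepsilon,\ D_{h-1}+\xi_h+\varepsilon/L\}+\xi_h.\tag{B.1}$$

By induction, $D_h\le\varepsilon+h\varepsilon/L+2\sum_{j\le h}\xi_j$. Hence some $y\in\mathcal C$ has $u(y)\ge u(o)-2\varepsilon-2\sum_j\xi_j$. Finally, the choice of $\hat y$ gives $u(\hat y)\ge u(y)-2\max_j\xi_j$. ∎

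### B.4 Proof of Theorem 3.3

We may assume $\varepsilon<1$. Let $E_t$ be the expectation of $\|\hat s_t(x_t,y_t)-s(x_t,y_t)\|^2$ given the past and $x_t$. Each candidate is submitted with probability at least $\varepsilon/(nLW)$. Therefore, in round $t$,
$$\Big(\sum_h\xi_h\Big)^2\le L\sum_{y\in\mathcal C}\|\hat s_t(x_t,y)-s(x_t,y)\|^2\le\frac{nL^2W}{\varepsilon}E_t.$$
Exploration costs at most $\varepsilon$ per round. By Lemma 3.2 and Cauchy–Schwarz,
$$\mathrm{Reg}\le3\varepsilon T+4\sqrt{nL^2WTH/\varepsilon}=3\varepsilon T+O\Big(\sqrt{nHT\,L^{(k+3)/2}\varepsilon^{-(k+1)}}\Big).$$
Since $\varepsilon^{k+3}=nHL^{(k+3)/2}/T$, this is $O(\varepsilon T)$.

For a finite class, use the exponentially weighted average. For an $\eta$-exp-concave loss, its cumulative loss exceeds that of any member of $\mathcal F$ by at most $\eta^{-1}\log|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Squared loss on $[0,1]^k$ is $1/(2k)$-exp-concave. The expected excess loss over $s$ equals the expected squared estimation error, so $H=2k\log|\mathcal F|$ is valid. ∎

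### B.5 Proof of Theorem 3.4

Fix an integer $J$ above a sufficiently large constant, and $\varepsilon\le1/40$ below a sufficiently small constant. Put $\delta=\varepsilon/J$. Number the tokens $0,\dots,n-1$.

*(Lanes)* Let $b_1,\dots,b_k$ be the standard basis, and let $U_j(\alpha)$ be the rotation by $\alpha$ in the plane of $b_1$ and $b_j$. For $\alpha=(\alpha_2,\dots,\alpha_k)\in[0,1]^{k-1}$, define
$$\omega(\alpha)=U_k(\alpha_k)\cdots U_2(\alpha_2)\,b_1.$$
When $k=1$, this is just $b_1$. For $j\ge2$ we have $\omega_j=\sin\alpha_j\prod_{2\le i<j}\cos\alpha_i$. Since $1<\pi/2$, solving for the angles in order shows that the inverse of $\omega$ is Lipschitz. Hence, on a grid of angles with spacing $\gamma=C/\sqrt J$, distinct directions satisfy $\|\omega-\omega'\|^2\ge8/J$.

Take such a grid in $[0,1]^{k-1}$, and a grid of shifts $v\in[0,0.1]^k$ with spacing $7\varepsilon$. Along each axis, start at zero and let the number of values be the largest power of two that fits. A *lane* is a pair $\lambda=(\alpha,v)$. The number of lanes is
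$$A=2^m=\Theta\big(\varepsilon^{-k}J^{(k-1)/2}\big).$$
With $p_0=(0.3,\dots,0.3)$, the point of lane $\lambda$ at *height* $g\in[0,\varepsilon]$ is
$$\iota_\lambda(g)=p_0+v+(\varepsilon+g)\,\omega(\alpha)\in[\tfrac14,\tfrac12]^k.$$

Each $\iota_\lambda$ is an isometry. For $\lambda\ne\lambda'$ we claim
$$\|\iota_\lambda(g)-\iota_{\lambda'}(g')\|\ge|g-g'|+2\delta.\tag{B.2}$$
If the shifts differ, the distance is at least $7\varepsilon-4\varepsilon\ge\varepsilon+2\delta$. If they agree, the squared distance is
$$(g-g')^2+(\varepsilon+g)(\varepsilon+g')\|\omega-\omega'\|^2\ge(g-g')^2+8\varepsilon\delta\ge(|g-g'|+2\delta)^2.$$

*(Stages)* Let $n'$ be the largest power of two at most $n$. A *secret* is a list $z=(z_1,\dots,z_J)$, where each $z_j$ consists of a lane and a token below $n'$. Each entry has $K=n'A$ possible values. Our choice of $\varepsilon$ ensures $K\ge12$ and $1/K\le C\varepsilon$.

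We define $s_z$ token by token, starting from $\iota_0(0)$, where lane 0 has zero angles and shift. There are $J$ stages of $m+1$ positions each.

- The first $m$ positions of a stage correspond to the binary digits of a lane, in the order $\alpha_2,\dots,\alpha_k,v_1,\dots,v_k$. An even token leaves the score unchanged. An odd token applies the rotation about $p_0$, or the translation, that corresponds to its digit. These are isometries of $\mathbb R^k$. They keep the score on the lanes and carry $\iota_0(g)$ to any desired $\iota_\lambda(g)$.
- At the last position of stage $j$, token $\tau$ maps $\iota_\lambda(g)$ to $\iota_0(g+\delta)$ if $(\lambda,\tau)=z_j$. Otherwise it maps it to $\iota_0((g-\delta)_+)$. This map is nonexpansive within a lane. For points on different lanes, the outputs differ by at most $|g-g'|+2\delta$, so it is nonexpansive by (B.2).

After $j$ stages the height is at most $j\delta\le\varepsilon$. At position $L_0=J(m+1)+1$, every token applies the nonexpansive map
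$$\iota_0(g)\mapsto\big(\tfrac23+(g-\tfrac\varepsilon2)_+,\ \tfrac12,\dots,\tfrac12\big).$$
Later tokens leave the score unchanged. Thus $s_z$ satisfies DDMC. If $L\ge L_0$, its optimal utility is $\frac23+\frac\varepsilon2$.

Define the *null instance* $s_0$ in the same way, but with every guess wrong. Call $y$ *short* if $|y|<L_0$. In every instance, a short response incurs regret at least $1/6$.

Let $g_z(y)$ be the height after the stages that $y$ completes. The lane of a string does not depend on $z$, so
$$\|s_z(y)-s_0(y)\|=\begin{cases}g_z(y)&\text{if }y\text{ is short},\\ (g_z(y)-\varepsilon/2)_+&\text{otherwise.}\end{cases}\tag{B.3}$$

*(Hiding the secret)* Let $\kappa=2+\lceil3\log_2J\rceil$, so that $J\ge4\kappa$. Take the smallest field of characteristic two with at least $\max\{K,J\}$ elements. Evaluate a uniform polynomial of degree below $\kappa$ at $J$ distinct points, and keep $\log_2K$ bits of each value. This gives a random secret with uniform, $\kappa$-wise independent entries. Its support has size at most $(2KJ)^\kappa$.

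We claim that every fixed response $y$ satisfies
$$\mathbb E_z\,g_z(y)^2\le\frac{C\delta^2}{K},\qquad \Pr_z\big[g_z(y)>\varepsilon/2\big]\le\frac{36}{K^2J^2}.\tag{B.4}$$

Let $S_\ell$ count the correct guesses in the last $\ell$ completed stages. Unrolling the height recursion gives
$$g_z(y)=\delta\max_{\ell\ge0}(2S_\ell-\ell).$$
Put $\rho=6/K\le1/2$. For $\ell\ge1$, let $i=\min\{\kappa,\lceil\ell/2\rceil\}$. Then
$$\mathbb E\binom{S_\ell}{i}\le\binom\ell iK^{-i}\le\Big(\frac{3\ell}{iK}\Big)^i,$$
whereas $S_\ell>\ell/2$ implies $\binom{S_\ell}{i}\ge(\ell/2i)^i$. By Markov's inequality, $\Pr[S_\ell>\ell/2]\le\rho^i$.

Since $\rho^\kappa\le\rho^2J^{-3}$, we obtain
$$\frac{\mathbb E_z\,g_z(y)^2}{\delta^2}\le\sum_{\ell}\ell^2\Pr[S_\ell>\ell/2]\le\sum_{\ell\ge1}\ell^2\rho^{\lceil\ell/2\rceil}+J^3\rho^\kappa\le C\rho.$$
A height above $\varepsilon/2$ requires $S_\ell>\ell/2$ for some $\ell>J/2\ge2\kappa$. This has probability at most $J\rho^\kappa\le\rho^2/J^2$, which proves (B.4).

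*(One query)* Let the coordinates of the feedback be independent Bernoulli variables. All means lie in $[\frac14,\frac34]$. Hence the KL divergence between two feedback laws is at most six times the squared distance between their means.

Use the prior that picks $s_0$ with probability $1/2$ and a random $s_z$ otherwise. We claim that, for a small constant $c_0$, every algorithm has Bayes regret at least $\varepsilon T_0/12$ over $T_0$ rounds, provided that
$$T_0\le c_0KJ^2/\varepsilon^3.\tag{B.5}$$

Let $P_0$ and $P_z$ be the laws of the interaction, and let $N$ count the short responses submitted. If $\mathbb E_0N\ge\varepsilon T_0$, the regret on $s_0$ is at least $\varepsilon T_0/6$, and the claim follows.

Otherwise, note that under $P_0$ the responses are independent of $z$. The chain rule for KL divergence, (B.3) and (B.4) give
$$\mathbb E_z\mathrm{KL}(P_0\|P_z)\le C\delta^2\Big(\frac{\mathbb E_0N}{K}+\frac{T_0}{K^2}\Big)\le\frac{C'\varepsilon^3T_0}{KJ^2}\le\frac18.$$
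By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_z$ is at most $1/4$.

Consider the fraction of rounds with $g_z(y_t)>\varepsilon/2$. Averaged over $z$, its expectation is at most $1/4$ under $P_0$ by (B.4), and hence at most $1/2$ under $P_z$. Every other round has utility at most $2/3$ and loses at least $\varepsilon/2$. So the average regret on $s_z$ is at least $\varepsilon T_0/4$, which proves the claim.

*(Many queries)* Choose a small constant $c_1$ and then a large constant $C_1$. Set
$$J=\Big\lfloor\frac{L}{C_1\Lambda}\Big\rfloor,\qquad M=\min\Big\{T,\Big\lfloor\frac{H}{C_1\Lambda^2}\Big\rfloor\Big\},\qquad T_0=\Big\lfloor\frac TM\Big\rfloor,$$
$$\varepsilon=c_1\min\big\{1,\ \sqrt J\,(n/T_0)^{1/(k+3)}\big\}.$$
The hypotheses make $J$ sufficiently large and $M\ge1$. Condition (B.5) holds because $KJ^2/\varepsilon^3=\Theta(nJ^{(k+3)/2}\varepsilon^{-(k+3)})$. Since $\varepsilon\ge c_1T^{-1/4}$ and $J\le L$, we have $m+2\le C_1\Lambda$, and so $L_0\le L$. For the same reason, the prior is supported on at most $\exp(C_1\Lambda^2)$ functions.

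Take $M$ distinct queries. Let $\mathcal F$ contain all assignments of one such function to each query, so that $\log|\mathcal F|\le H$. Draw the $M$ functions independently from the prior. Present each query for $T_0$ rounds, and repeat any query in the remaining rounds.

For any one query, the feedback on the others can be simulated from the prior. The one-query bound therefore applies to each. The total Bayes regret is at least $M\varepsilon T_0/12\ge\varepsilon T/24$, and some member of $\mathcal F$ attains this value.

Substituting $\varepsilon$ gives the first inequality of the theorem. The second follows from $\frac12+\frac2{k+3}\le1$. ∎

### B.6 Proof of Theorem 4.1

We may assume $\varepsilon<1$. The search takes at most
$$nLW\lceil L^2\Lambda/\varepsilon^2\rceil=O\big(nL\Lambda\cdot L^{(k+3)/2}\varepsilon^{-(k+2)}\big)=O(\varepsilon T)$$
rounds. If this bound exceeds $T$, the regret bound is trivial.

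Otherwise, note that the samples at level $h$ are drawn after $\mathcal C_h$ is determined, and that $\log|\mathcal C_h|=O(\Lambda)$. The Azuma–Hoeffding inequality and a union bound give $\mathbb E\xi_h=O(\varepsilon/L)$. By Lemma 3.2, each remaining round has expected regret $O(\varepsilon)$.

The lower bound is the proof of Theorem 3.4 with $k=1$ and $M=1$. ∎

### B.7 Proof of Theorem 5.1

*(a)* Maintain $\Sigma=I+\sum e_ie_i^\top$ and $\hat\theta=\Sigma^{-1}\sum r_ie_i$ over past rounds, where $e_i=e(x_i,y_i)$. Put $\alpha=1+\sqrt{d\log(1+T)}$. We use two facts from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11).

- With probability at least $1-1/T$, we have $\|\hat\theta-\theta\|_\Sigma\le\alpha$ in every round.
- With $\Sigma_t$ the matrix before round $t$, we have $\sum_t\min\{1,\|e_t\|^2_{\Sigma_t^{-1}}\}\le2d\log(1+T)$.

In each round, run ExtremalBeam on $\langle\hat\theta,e(x_t,\cdot)\rangle$ clipped to $[0,1]$. If some candidate has $\alpha\|e(x_t,y)\|_{\Sigma^{-1}}>\varepsilon/L$, submit it. Otherwise submit $\hat y$.

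By the second fact, the first case occurs $O((dL\log T)^2/\varepsilon^2)$ times. On the confidence event, each other round has $\xi_h\le\varepsilon/L$ for all $h$, and so has regret at most $6\varepsilon$. Take $\varepsilon=\min\{1,(dL\log T)^{2/3}T^{-1/3}\}$.

*(b)* Use one query and the tokens $\pm1$. Let $J=d-1$ and $\varepsilon=\frac18(J/T)^{1/3}$. For $z\in\{\pm1\}^J\cup\{0\}$, set $\theta_z=(1,z/\sqrt J)/\sqrt2$.

Call $y$ short if $|y|\le J$, and pad it with zeros to a vector in $\mathbb R^J$. Give it the embedding $\sqrt2\,(1/4,\varepsilon y/\sqrt J)$, so that
$$u_z(y)=\tfrac14+\varepsilon\langle y,z\rangle/J.$$
For $|y|=J+1$, set
$$u_z(y)=\tfrac12+\big(u_z(y^{(1:J)})-\tfrac14-\tfrac\varepsilon2\big)_+,$$
with embedding $(\sqrt2\,u_z(y),0)$. All norms are at most 1. Every token acts on the utility by a nonexpansive map, so DDMC holds.

Call a full-length response *good* if $\langle y^{(1:J)},z\rangle>J/2$. Only good responses have an embedding different from that in the null instance $z=0$. For uniform $z\in\{\pm1\}^J$, a fixed response is good with probability at most $\exp(-J/8)$.

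If the expected number of short submissions under the null is at least $\varepsilon T$, the null regret is at least $\varepsilon T/4$. Suppose it is smaller. With Bernoulli feedback, let $P'_z$ be the law of the interaction in which short responses have means $u_z$ and everything else is as in the null. All means lie in $[\frac18,\frac12]$, so
$$\mathbb E_z\mathrm{KL}(P_0\|P'_z)\le10\cdot\varepsilon T\cdot\varepsilon^2/J\le\tfrac18.$$

Averaged over $z$, the probability of ever calling a good response is at most $1/4$ under $P_0$. By Pinsker's inequality it is at most $1/2$ under $P'_z$. The true interaction agrees with $P'_z$ until the first such call. Hence, with probability at least $1/2$, every round loses at least $\varepsilon/2$. The regret is again at least $\varepsilon T/4$. ∎

### B.8 Proof of Theorem 6.1

*(a)* Apply Lemma 3.2 with $\xi_h=0$.

*(b)* Use the first $m$ positions, through translations as in Appendix B.5, to select one of $2^m=\Theta(1/\varepsilon)$ points of $[0,\frac12]$ spaced $2\varepsilon$ apart. The hypothesis gives $m\le L/2$. At later positions, token 0 preserves the utility and every other token resets it to $3/4$.

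Now pick a uniform triple $(h,\tau,g)$ of a later position, a nonzero token and a grid point. Change the map of $\tau$ at position $h$ to
$$v\mapsto\tfrac34+(2\varepsilon-|v-g|)_+.$$
DDMC still holds. A response is affected only if it selects $g$ and its first later nonzero token is $\tau$ at position $h$. Each evaluation therefore tests at most one of $\Omega(nL/\varepsilon)$ triples, and an $\varepsilon$-optimal output must match the hidden one.

*(c)* Use the instances of Appendix B.5 with $3\varepsilon$ in place of $\varepsilon$, with $J=\Theta(L/\log(L/\varepsilon))$, and with fully independent secret entries. An $\varepsilon$-optimal response must guess correctly in more than $J/2$ stages.

The beam retained just before the last position of stage $j$ is independent of $z_j$. It contains the secret lane with probability at most $w/A$. By Markov's inequality, the decoder succeeds with probability at most $2w/A$. Thus $w\ge A/4$. ∎
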